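# Private and polynomial time density estimation with almost no extra samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time reduction from $(\varepsilon,\delta)$-differentially private (DP) density estimation to robust density estimation that nearly preserves the sample complexity. Suppose that a class of distributions can be learned in total variation distance from $m$ adversarially corrupted samples, by an efficient algorithm whose hypotheses can be sampled and evaluated. We show that the class can then be learned privately, robustly and efficiently from $m^{1+o(1)}/\varepsilon$ samples, for any $\delta\ge e^{-\operatorname{polylog} m}$. The class needs no parametrization, dimension bound or range bound. By comparison, the recent general reduction of Afzali et al. [AAB+26] uses order $m^2$ samples. As an application, mixtures of $s$ arbitrary univariate Gaussians can be learned privately in polynomial time, with a number of samples that is almost linear in $s$.

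## 1 Introduction

In density estimation we are given samples from an unknown member of a class of distributions, and must return a distribution close to it in total variation (TV) distance. For many classes this can be done in polynomial time, even when an adversary corrupts a fraction of the samples. We would like to make such algorithms differentially private without redesigning them one at a time.

Ashtiani and Liaw [AL22] proposed a polynomial time reduction for this purpose. It runs a non-private learner on disjoint blocks of data and averages the outputs in a *convex semimetric space*. It then applies a *masking mechanism*, which makes nearby averages indistinguishable. Both the space and the mask must be designed for the class at hand. The reduction can also be costly: from a robust Gaussian learner using $\tilde O(d^2)$ samples, it produced a private one using $\tilde O(d^{3.5})$. That gap was later closed by working inside a particular sum-of-squares learner [HKMN23].

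There is one convex space that contains the output of every learner, namely the space of densities. It also suggests a mask: draw synthetic data from the average, and run the learner again. This leads to our question.

> Can a robust learner serve as its own masking mechanism, so that a single polynomial time reduction works for every class and uses almost no extra samples?

### 1.1 Main Results

The answer is yes, provided the hypotheses are *explicit*, meaning that we can sample from them and evaluate their densities.

**Theorem 1.1 (Informal).** *Suppose that for every small $\tau$, a class $\mathcal P$ can be learned to TV error $\tilde O(\tau)$ in polynomial time, with explicit hypotheses, from a $\tau$-corrupted sample of size $m=m(\tau)$. Then for $\delta\ge e^{-\operatorname{polylog} m}$ there is a polynomial time $(\varepsilon,\delta)$-DP algorithm that learns $\mathcal P$ to error $\tilde O(\tau)$ from a $(\tau/100)$-corrupted sample of size $m^{1+O(1/\ln\ln m)}/\varepsilon$.*

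The formal statements are Theorem 5.1, which allows any $\delta$ and any error rate, and Corollary 5.2. The reduction treats the learner as a black box, and its running time is a polynomial of absolute constant degree. If the learner is proper, then so is the private algorithm.

Given the same Gaussian learner as [AL22], the reduction uses $d^{2+o(1)}$ samples. It also applies when no suitable parameter space is available, as in the following result (see Corollary 6.2).

**Theorem 1.2 (Informal).** *For $\delta$ as above, there is a polynomial time $(\varepsilon,\delta)$-DP algorithm that learns any mixture of $s$ univariate Gaussians to TV error $O(\tau)$ from $(s/\tau^4)^{1+o(1)}/\varepsilon$ samples. No assumption is made on the means, variances, weights or separation.*

### 1.2 Techniques

We represent a density by its square root, which is a unit vector in $L^2$. There are two obstacles.

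First, sampling is not a mask. Two densities may be very close while only one of them has a small spike, and a sample from the spike tells them apart. We therefore combine polylogarithmically many estimates pointwise, by a discounted quantile in the spirit of smooth sensitivity [NRS07]. Releasing $N$ points from the combination hides a change of about $1/\sqrt N$ in any one estimate.

Second, we need $N\approx m$ points in order to learn again, so each estimate must be stable to within $1/\sqrt m$. Averaging over disjoint blocks achieves this with $m^{3/2}$ samples. Averaging over *overlapping* subsamples of about $m$ points has the right stability for a typical data point [SBW24], but a few points may have much larger influence. It is natural to retire a point once it has used up a budget, as in individual privacy accounting [FZ21]. However, point $i$ may be influential only when point $j$ is present, and then retiring $i$ reveals $j$.

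We instead retire small *sets* of points, and subsample so that no retired set is ever drawn in full. For this we use the extremal measure of the Lovász local lemma [She85, SS05]. Under this measure, the part of the subsample outside $j$ is unaffected by the retired sets that contain $j$. Those sets may therefore depend on $j$ arbitrarily. A hierarchy of budgets ensures that the other retired sets depend on $j$ only weakly. As in the sparse vector technique [HR10], we pay only for sets that are actually retired. We find those sets by a search in the style of Goldreich and Levin [GL89].

### 1.3 Discussion of a recent result

Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis and Singhal [AAB+26] proved that every learnable class of distributions is privately learnable. Their proof also passes through private sampling, a task introduced in [RSSS21]. From an agnostic learner with sample complexity $m$, they obtain a private learner with roughly $m^2\ln(1/\delta)/\varepsilon$ samples. Their assumptions are weaker than ours, since we require explicit hypotheses and robustness to an adversary who sees the sample. Under our assumptions, the exponent drops from $2$ to $1+o(1)$, in polynomial time.

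### 1.4 More on related work

General transformations from robust to private parameter estimation appear in [AUZ23, HKMN23]. They do not preserve running time for a black-box estimator, and [AUZ23] asks whether some transformation does. Private evaluation of black-box functions is studied in [LRSS25, SS26, AAS26], and [BLMS26] gives a polynomial time method for monotone statistics. These works concern outputs of finite dimension.

For Gaussian mixtures, [AAL23] extends the framework of [AL22] by designing a mask for the parameters, which requires a non-private parameter estimator. For univariate mixtures, [AMN24] obtains a sample complexity linear in the number of components, by a method that is not known to be efficient.

## 2 Preliminaries

Densities and integrals refer to a fixed $\sigma$-finite measure on a standard Borel space $\mathcal X$. We write $\|\cdot\|$ for the $L^2$ norm, and let $\mathcal Y$ be the convex set of nonnegative functions $Z$ with $\|Z\|\le1$.

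A density is *explicit* if it comes with routines for sampling and evaluation. A *root mixture* is a function $\frac1M\sum_{i=1}^M\sqrt{g_i}\in\mathcal Y$, represented by a list of explicit densities $g_i$. We work in the real RAM model, and count each call to a learner or to one of these routines as one step.

A *$p$-sample* of a set includes each element independently with probability $p$. We write $T+j$ for $T\cup\{j\}$ and $V-j$ for $V\setminus\{j\}$.

### 2.1 Robust Learners

A sample is *$\tau$-corrupted* if an adversary, after seeing an i.i.d. sample, replaced at most a $\tau$ fraction of it. A *learner* $\mathcal A$ is a randomized algorithm that returns an explicit density on every input in $\mathcal X^m$.

**Definition 2.1.** For a density $P$ and $X\in\mathcal X^m$, let
$$\operatorname{err}(X)=\sup_Y\ \mathbb E\, d_{\rm TV}(\mathcal A(Y),P),$$
where $Y$ ranges over the inputs obtained by replacing at most $\tau m$ points of $X$. The learner is *$(m,\tau,\alpha)$-robust* for $\mathcal P$ if $\mathbb E_{X\sim P^m}\operatorname{err}(X)\le\alpha$ for all $P\in\mathcal P$. We always require $\tau,\alpha\le1/2$ and $\tau m\ge3\ln(1/\alpha)$.

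We may assume that a learner first permutes its input at random, since this preserves the guarantee. Inputs can then be treated as multisets.

**Remark 2.2.** Suppose a learner has error at most $a$ with probability $0.9$ on $\tau$-corrupted samples of size $m$. Standard boosting gives an $(O(m\ln(1/a)),\tau/10,O(a))$-robust learner, as follows. Run the learner on $O(\ln(1/a))$ disjoint groups. At most a tenth of the groups are more than $\tau$-corrupted, so a majority of the outputs are accurate except with probability $a$. Estimate their pairwise distances to within $a$, using $d_{\rm TV}(g,g')=\mathbb E_{x\sim g}(1-g'(x)/g(x))_+$. Return an output whose estimated distance to a majority is at most $3a$.

### 2.2 Probability Facts

**Fact 2.3.** *Suppose a random set $S$ satisfies $\mathbb P[U\subseteq S]\le p^{|U|}$ for all $U$. If $x\ge8p|W|$, then $\mathbb P[|S\cap W|\ge x]\le e^{-x}$.*

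This follows from a union bound over the subsets of $W$ of size $\lceil x\rceil$. The next fact follows from McDiarmid's inequality.

**Fact 2.4.** *With probability $1-\delta$, the average of $M$ i.i.d. Hilbert space vectors of norm at most one is within $(1+\sqrt{2\ln(1/\delta)})/\sqrt M$ of its expectation.*

### 2.3 Differential Privacy

Two laws $\mathbb P,\mathbb Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $\mathbb P[A]\le e^\varepsilon\mathbb Q[A]+\delta$ and $\mathbb Q[A]\le e^\varepsilon\mathbb P[A]+\delta$ for all events $A$. It suffices that the privacy loss $\ln(d\mathbb P/d\mathbb Q)$ exceed $\varepsilon$ with $\mathbb P$-probability at most $\delta$, and symmetrically. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in one entry.

**Definition 2.5 (following [AL22]).** A randomized map $\mathcal B$ on $\mathcal Y$, with any output space, is a *$(\gamma,\varepsilon,\delta)$-masking mechanism* if $\mathcal B(Z)$ and $\mathcal B(Z')$ are $(\varepsilon,\delta)$-indistinguishable whenever $\|Z-Z'\|\le\gamma$.

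**Lemma 2.6 ([BBG18]).** *Running an $(\varepsilon_0,\delta)$-DP algorithm on a $\beta$ fraction of the entries, drawn uniformly without replacement, is $(\ln(1+\beta(e^{\varepsilon_0}-1)),\beta\delta)$-DP.*

## 3 A masking mechanism for densities

Fix $N\ge1$ and $\delta\in(0,1/2)$, and set
$$\lambda=\lceil\ln(N/\delta)\rceil+30,\qquad L=\lambda^2,\qquad k=3L+1,\qquad \gamma=\frac1{5\lambda\sqrt N}.\tag{3.1}$$
For $z\in[0,\infty)^k$ with sorted entries $z_{(1)}\le\dots\le z_{(k)}$, define
$$\psi(z)=\max_{0\le i\le L}e^{-i/(2\lambda)}\,z_{(L+1+i)}.$$
Given $Z_1,\dots,Z_k\in\mathcal Y$, let $h(x)=\psi(Z_1(x),\dots,Z_k(x))^2$. The mechanism $\mathcal B(Z_1,\dots,Z_k)$ outputs a Poisson process of intensity $Nh$. That is, it outputs a $\operatorname{Poisson}(N\int h)$ number of independent draws from $h/\int h$.

**Lemma 3.1.**

1. **Privacy.** *With any $k-1$ arguments fixed, $\mathcal B$ is a $(\gamma,1,\delta)$-masking mechanism in the remaining one.*
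2. **Utility.** *If $\|Z_i^2-P\|_1\le a$ for all but at most $k/8$ indices $i$, then $\|h-P\|_1\le6a$.*
3. **Efficiency.** *If the $Z_i$ are root mixtures, then $\mathcal B$ can be run in polynomial time, up to an event of probability $\delta$.*

The proof is in Appendix A.

## 4 A stable average of hypotheses

We now construct the inputs to the mask. Fix a dataset $D\in\mathcal X^n$ and an $(m,\tau,\alpha)$-robust learner $\mathcal A$. For $S\subseteq[n]$, let $D_S$ consist of the first $m$ entries indexed by $S$, padded with a fixed dummy point if $|S|<m$. Adding or removing one index replaces at most one point of this multiset. Put
$$f(S)=\mathbb E\sqrt{\mathcal A(D_S)}\in\mathcal Y,$$
where the expectation is over the learner's coins.

### 4.1 Subsampling with retired sets

Let $\mathcal H$ be a hypergraph on a finite set $V$. A set is *free* if it contains no edge. The *degree* of $\mathcal H$ is the largest number of edges containing one vertex. We write $\mathcal H[V']$ for the hypergraph on $V'$ formed by the edges contained in $V'$.

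**Lemma 4.1.** *Let $K\ge1$ and $0\le p\le1/(6K)$. If $\mathcal H$ has nonempty edges and degree at most $K$, then there is a unique law $\nu^p_{\mathcal H}$ on subsets $S\subseteq V$ such that*
$$\mathbb P[U\subseteq S]=p^{|U|}\,\mathbf 1[U\text{ is free}]\qquad\text{for all }U\subseteq V.$$

For graphs this is Shearer's measure [She85, SS05], and the corresponding result on hypergraph independence polynomials is in [GMP+24]. Appendix B.1 gives a short proof. Uniqueness has three consequences.

- If $S\sim\nu^p_{\mathcal H}$, then $S\cap V'\sim\nu^p_{\mathcal H[V']}$.
- The law is a product over the connected components of $\mathcal H$. In particular, vertices in no edge are included independently with probability $p$.
- Let $p_0=1/(6K)$ and $q=p/p_0$. If $G$ is a $q$-sample of $V$ and $S\sim\nu^{p_0}_{\mathcal H[G]}$, then $S\sim\nu^p_{\mathcal H}$.

For a hypergraph $\mathcal H$ on $[n]$ and sets $U\subseteq V\subseteq[n]$, define
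$$F_{\mathcal H}(V)=\mathbb E_{S\sim\nu^p_{\mathcal H}}f(S\cap V),\qquad \partial_UF_{\mathcal H}(V)=\sum_{J\subseteq U}(-1)^{|J|}F_{\mathcal H}(V\setminus J).$$
The derivative $\partial_UF_{\mathcal H}$ measures the joint influence of the points in $U$.

### 4.2 The stable average

Fix an integer $r\ge1$ and $\gamma,\delta\in(0,1/2)$. For a large absolute constant $C_0$, set
$$p=\frac{2m}n,\qquad\Lambda=C_04^r\ln\frac n{\gamma\delta},\qquad\kappa=\Lambda^6,\qquad K=\kappa^{2^{r-1}},\qquad R=\Big\lceil\frac{4K}{\gamma^2}\Big\rceil.$$
A set of size $i$ has budget $\theta_i$, where $\theta_1=1$ and $\theta_{i+1}=\theta_i^2/\kappa$. Thus $\theta_r=\kappa/K$ and $\theta_{r+1}=\kappa/K^2$. We assume
$$n\ge48K^3\max\Big\{m\gamma^{-2/r},\ \gamma^{-1}\sqrt{m\alpha/\tau}\Big\}.\tag{4.1}$$

Algorithm 1 is an idealized procedure that uses exact expectations. A coin has *log-odds* $u$ if it comes up $1$ with probability $1/(1+e^{-u})$.

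> **Algorithm 1: The idealized stable average**
>
> 1. Let $\mathcal H_0$ be the hypergraph on $[n]$ with no edges.
> 2. For $t=1,\dots,R$:
>    - Let $F_t=F_{\mathcal H_{t-1}}$. For each nonempty $T$, define the counter
>    $$E^t_T=\frac1{\gamma^2R}\sum_{t'\le t}\ \sum_{U\supseteq T}K^{|U|}\,\|\partial_UF_{t'}([n])\|^2.$$
>    - For each $T\notin\mathcal H_{t-1}$ with $1\le|T|\le r$, toss an independent coin with log-odds $\Lambda(E_T^t/\theta_{|T|}-1/2)$.
>    - Form $\mathcal H_t$ by adding the sets whose coins came up $1$. Abort if its degree exceeds $K$.
> 3. Return $Z=\frac1R\sum_{t=1}^RF_t([n])$.

Appendix B.2 analyzes this procedure and simulates it efficiently, which gives the following lemma.

**Lemma 4.2.** *Assume (4.1). There is an algorithm* Stable *that maps each $D\in\mathcal X^n$ to a root mixture and has the following properties.*

1. **Privacy.** *For every $(\gamma,1,\delta)$-masking mechanism $\mathcal B$, the algorithm $\mathcal B(\mathrm{Stable}(D))$ is $(10,O(\delta))$-DP.*
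2. **Utility.** *For each $P\in\mathcal P$ there is a set of "typical" datasets of $P^n$-probability at least $0.95$. If $D$ differs from a typical dataset in at most $\tau n/50$ entries, then $\|\mathrm{Stable}(D)^2-P\|_1\le174\alpha$ with probability $1-O(\delta)$.*
3. **Efficiency.** *The running time is polynomial in $n$, $1/\gamma$ and $1/\alpha$, with degree independent of $r$.*

## 5 An efficient algorithm for learning a density

The reduction uses one learner on the real data and one on the synthetic data. Usually these are the same algorithm at two corruption levels.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be $(m,\tau,\alpha)$-robust and $\mathcal A'$ be $(m',\tau',\alpha')$-robust for $\mathcal P$, where $\tau'\ge10^4\alpha$. Let $r\ge1$ be an integer, let $\varepsilon,\delta\in(0,1)$, and put $\ell=\ln(mm'/\delta)$. For every*
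$$n^\star\ \ge\ \frac{\ell^{\,C^r}}\varepsilon\Big(m\,(m')^{1/r}+\sqrt{mm'\alpha/\tau}\Big)$$
*there is a mechanism $\mathcal M$ on $\mathcal X^{n^\star}$ such that:*

1. *$\mathcal M$ is $(\varepsilon,\delta)$-DP. Its running time is polynomial in $n^\star$, $m'$ and $1/\alpha$, with absolute constant degree.*
2. *Given a $(\tau/100)$-corrupted sample from any $P\in\mathcal P$, the output of $\mathcal M$ has expected TV distance at most $3\alpha'+\delta$ from $P$.*

> **Algorithm 2: Private to robust reduction**
>
> 1. Set $N=4m'$ and $\delta_0=c\delta^2/N$ for a small constant $c$. Use $\delta_0$ in place of $\delta$ in Sections 3 and 4, and take $k,\gamma$ from (3.1).
> 2. Draw $k$ disjoint blocks of size $n$ uniformly from the dataset, where $n$ satisfies (4.1).
> 3. Run Stable on each block to get $Z_1,\dots,Z_k$.
> 4. Generate the synthetic sample $\mathcal B(Z_1,\dots,Z_k)$.
> 5. Run $\mathcal A'$ on its first $m'$ points, padding if necessary, and return the result.

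*Proof of Theorem 5.1.* Let $A=m(m')^{1/r}+\sqrt{mm'\alpha/\tau}$, which is at most $2mm'$. Take $n=\lceil\ell^{C_1^r}A\rceil$ for a large constant $C_1$. We have $\ell\ge2$, $k=O(\ell^2)$, $1/\gamma=O(\ell\sqrt{m'})$ and $\ln(n/(\gamma\delta_0))=O(C_1^r\ell)$. Hence $K^3=\ell^{O(r2^r\ln C_1)}$, and (4.1) holds for all $r$ once $C_1$ is large. For small $c$, we may also assume that every $O(k\delta_0)$ term below is at most $\delta$.

**Privacy.** Fix the choice of blocks. A changed entry affects at most one $Z_i$, and the others are independent of it. By Lemmas 3.1 and 4.2, Steps 3–5 are $(10,O(\delta_0))$-DP. For large $C$ we have $kn/n^\star\le e^{-10}\varepsilon$, so Lemma 2.6 gives $(\varepsilon,\delta)$-DP. The running time follows from Lemmas 3.1 and 4.2.

**Utility.** Before corruption, the blocks are independent samples from $P^n$. By Hoeffding's inequality, all but $k/8$ of them are typical, except with probability $e^{-2(0.075)^2k}\le\delta_0$. By the Chernoff bound for sampling without replacement, a given block has more than $\tau n/50$ corrupted entries with probability at most $e^{-\tau n/300}\le\delta_0$. Lemmas 4.2 and 3.1 therefore give
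$$\|h-P\|_1\le1044\alpha\le\tau'/8$$
with probability $1-O(k\delta_0)\ge1-\delta$.

Fix such an $h$. Then $\int h\ge1/2$, and $Q=h/\int h$ satisfies $d_{\rm TV}(Q,P)\le\|h-P\|_1\le\tau'/8$. The mask returns fewer than $m'$ points with probability at most $e^{-m'/4}\le\alpha'$. Otherwise $\mathcal A'$ receives an i.i.d. sample from $Q$. Couple this sample coordinatewise with one from $P$. By Fact 2.3, they differ in more than $\tau'm'$ entries with probability at most $\alpha'$. The guarantee of $\mathcal A'$ contributes a third term $\alpha'$. ∎

**Corollary 5.2.** *If in addition $m'\le m$, and both $\alpha/\tau$ and $\ln(1/\delta)$ are at most $\operatorname{polylog} m$, then $m^{1+O(1/\ln\ln m)}/\varepsilon$ samples suffice.*

*Proof.* For large $m$, take $r=\lfloor\ln\ln m/(2\ln C)\rfloor$. Then $\ell^{C^r}\le\exp(O(\sqrt{\ln m}\,\ln\ln m))$ and $(m')^{1/r}\le m^{O(1/\ln\ln m)}$. ∎

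**Remark 5.3.** For arbitrary $\delta$ and any fixed $\eta>0$, a constant $r$ gives overhead $m^\eta\operatorname{polylog}(m/\delta)/\varepsilon$. The degree of the polylogarithm grows quickly as $\eta$ shrinks. We do not know whether the overhead can be made polylogarithmic in polynomial time.

## 6 Applications

In this section $\ln(1/\delta)$ is at most polylogarithmic in the non-private sample size. By decreasing $\delta$ we may assume $\delta\le\tau$.

Diakonikolas et al. [DKK+19] give a polynomial time algorithm that learns any non-singular Gaussian in $\mathbb R^d$ to TV error $\tilde O(\tau)$, with probability $0.9$, from a $\tau$-corrupted sample of size $\tilde O(d^2/\tau^2)$. If it exceeds its time bound or returns a singular covariance, we substitute the standard Gaussian. Remark 2.2 and Corollary 5.2 then give the following.

**Corollary 6.1.** *Non-singular Gaussians in $\mathbb R^d$ can be learned to expected TV error $\tilde O(\tau)$, with $(\varepsilon,\delta)$-DP and in polynomial time, from a $\tau$-corrupted sample of size $(d/\tau)^{2+o(1)}/\varepsilon$.*

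The bound of [HKMN23] for Gaussians is sharper. The corollary shows that its exponent of $d$ can be reached without looking inside the learner.

A *$t$-histogram* is a density on $\mathbb R$ that is constant on each of $t$ consecutive bounded intervals and zero elsewhere. The breakpoints are arbitrary reals.

**Corollary 6.2.** *Densities within TV distance $\tau$ of a $t$-histogram can be learned to expected error $O(\tau)$, with $(\varepsilon,\delta)$-DP and in polynomial time, from $(t/\tau^3)^{1+o(1)}/\varepsilon$ samples. In particular, $(s/\tau^4)^{1+o(1)}/\varepsilon$ samples suffice for mixtures of $s$ univariate Gaussians.*

*Proof.* We may assume that $\tau$ is small. We describe an $(m,\tau,O(\tau))$-robust learner with $m=\lceil t/\tau^3\rceil$. Cut the line at the smallest input point, at the largest, and at every $\lceil\tau^{-2}\rceil$-th point in sorted order. This gives at most $B=O(t/\tau)$ half-open cells. Spread the empirical mass of each bounded cell uniformly over that cell, and spread any remaining mass over $[0,1]$. Call the result $g$.

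Let $\widehat P$ be the empirical measure of the corrupted input. Let $\xi$ be the supremum of $\sum_I|P(I)-\widehat P(I)|$ over all families of at most $B$ disjoint intervals and all $\tau$-corruptions. Unions of $B$ intervals have VC dimension $2B$, so the VC inequality [DL01] gives $\mathbb E\xi\le O(\sqrt{B/m})+2\tau=O(\tau)$.

Let $Q$ be a $t$-histogram within $\tau$ of $P$. At most $t+3$ cells are unbounded or have a breakpoint of $Q$ in their interior. Their interiors have total empirical mass $O(\tau)$, so these cells have $Q$-mass $O(\tau+\xi)$. On any other cell $I$ the density $Q$ is constant, so $\int_I(Q-g)_+\le|Q(I)-\widehat P(I)|$. Summing gives $d_{\rm TV}(g,Q)=O(\tau+\xi)$.

Now apply Corollary 5.2 with this learner at levels $\tau$ and $\tau'=O(\tau)$. For the last claim, truncate each Gaussian at $O(\sqrt{\ln(1/\tau)})$ standard deviations and flatten it on bins whose width is $\tau$ standard deviations. The mixture is then $O(\tau)$-close to a histogram with $\tilde O(s/\tau)$ pieces. ∎

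## A Missing proofs from Section 3

*Proof of Lemma 3.1.* We use throughout that
$$z_{(L+1)}\le\psi(z)\le z_{(2L+1)}\qquad\text{and}\qquad z_{(2L+1)}^2\le\frac1{L+1}\sum_iz_i^2\le\frac3k\sum_iz_i^2.\tag{A.1}$$

**Utility.** At each $x$, at least $L+1$ of the values $Z_i(x)^2$ are at least $h(x)$, and at least $L+1$ are at most $h(x)$. Since $k/8\le L/2$, at least $L/2+1$ of the accurate indices satisfy $|Z_i(x)^2-P(x)|\ge|h(x)-P(x)|$. Integrating gives $\|h-P\|_1\le ka/(L/2+1)\le6a$.

**Efficiency.** Let $\bar g_i$ be the average of the densities in the list for $Z_i$, and let $\bar g=\frac1k\sum_i\bar g_i$. Jensen's inequality gives $Z_i^2\le\bar g_i$, so $h\le3\bar g$. Draw $\operatorname{Poisson}(3N)$ points from $\bar g$, and keep each point $x$ with probability $h(x)/(3\bar g(x))$. Except with probability $\delta$, this takes $O(N+\ln(1/\delta))$ draws.

**Privacy.** Let $z,z'$ differ in one coordinate, by an amount $y$. Order statistics are $1$-Lipschitz, so $|\psi(z)-\psi(z')|\le|y|$. They also interlace, meaning that $z'_{(i)}\le z_{(i+1)}$. Hence each term with $i<L$ in the maximum defining $\psi(z')$ is at most $e^{1/(2\lambda)}\psi(z)$. It follows that
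$$\psi(z')^2>e^{1/\lambda}\psi(z)^2\quad\Longrightarrow\quad\psi(z')^2=e^{-\lambda}(z'_{(2L+1)})^2.\tag{A.2}$$

Now change one argument of $\mathcal B$ by at most $\gamma$, turning $h$ into $h'$. Then $\|\sqrt h-\sqrt{h'}\|\le\gamma$. Let $B$ be the set where one of $h,h'$ exceeds $e^{1/\lambda}$ times the other. By (A.1) and (A.2), $\int_B\max(h,h')\le6e^{-\lambda}$. So each Poisson process has a point in $B$ with probability at most $6Ne^{-\lambda}\le\delta/5$.

Restrict both processes to the complement of $B$. There $u=\ln(h/h')$ satisfies $|u|\le1/\lambda$, where we set $u=0$ if both functions vanish. The privacy loss is $\mathcal L=\sum_xu(x)-N\int(h-h')$, with the sum taken over the points of the process. The exponential formula for Poisson processes gives
$$\ln\mathbb Ee^{\lambda\mathcal L}=N\int h\big[(e^{\lambda u}-1-\lambda u)+\lambda(e^{-u}-1+u)\big]\le2N\lambda^2\int hu^2.$$
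Here we used $e^y\le1+y+y^2$ for $|y|\le1$. Next, $|\ln(a/b)|\le|a-b|/\min(a,b)$ implies $hu^2\le4e(\sqrt h-\sqrt{h'})^2$. Therefore $\ln\mathbb Ee^{\lambda\mathcal L}\le8eN\lambda^2\gamma^2\le1$, and $\mathbb P[\mathcal L>1]\le e^{1-\lambda}\le\delta/5$.

The argument is symmetric in $h$ and $h'$. Restoring $B$ adds at most $(1+e)\delta/5$ to the additive term, which stays below $\delta$. ∎

## B Missing proofs from Section 4

### B.1 Proof of Lemma 4.1

In this proof we allow an empty edge, in which case no set is free. Let $\Phi(\mathcal H)=\sum_{U\text{ free}}(-p)^{|U|}$. Let $\mathcal H/S$ be the hypergraph on $V\setminus S$ with edges $T\setminus S$ for $T\in\mathcal H$. By inclusion–exclusion, the unique signed measure with the required inclusion probabilities gives $S$ the mass $p^{|S|}\Phi(\mathcal H/S)$. Its total mass is one, so it suffices to show that $\Phi\ge0$.

We prove by induction on $|V|$ that every hypergraph of degree at most $K$ satisfies
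$$\Phi(\mathcal H)\ge0\qquad\text{and}\qquad p\,\Phi(\mathcal H/v)\le\Phi(\mathcal H)/K\quad\text{for all }v\in V.$$
The case $V=\emptyset$ is clear. Otherwise fix $v$ and let $\mathcal G_0=\mathcal H[V-v]$, so that $\Phi(\mathcal H)=\Phi(\mathcal G_0)-p\,\Phi(\mathcal H/v)$.

We can obtain $\mathcal H/v$ from $\mathcal G_0$ by adding at most $K$ edges, and every intermediate hypergraph $\mathcal G$ has degree at most $K$. Adding an empty edge makes $\Phi$ zero. Adding a nonempty edge $T$ changes $\Phi$ by $\pm p^{|T|}\Phi(\mathcal G/T)$. By $|T|$ uses of the induction hypothesis, this change is at most $\Phi(\mathcal G)/K$ in absolute value. Thus $\Phi(\mathcal H/v)\le(1+1/K)^K\Phi(\mathcal G_0)\le3\Phi(\mathcal G_0)$.

It follows that $p\,\Phi(\mathcal H/v)\le\Phi(\mathcal G_0)/(2K)$ and $\Phi(\mathcal H)\ge\Phi(\mathcal G_0)/2$. These give both assertions. ∎

### B.2 Proof of Lemma 4.2

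We first bound the counters and prove privacy for Algorithm 1. We then describe the efficient simulation and prove utility.

Let $p_0=1/(6K)$, $q=6Kp$ and $\rho=Kq/(1-q)$. By (4.1),
$$2\rho\le24K^2p\le\gamma^{2/r}/K.\tag{B.1}$$
Also $\ln K=3\cdot2^r\ln\Lambda\le3\Lambda/\sqrt{C_0}$, so for large $C_0$,
$$Rn^re^{1-\Lambda/4}\le\delta.\tag{B.2}$$

**Derivatives.** Fix $\mathcal H$ of degree at most $K$, and write $F=F_{\mathcal H}$. For $G\subseteq[n]$, let $\tilde f(G)$ be the expectation of $f(S)$ under $S\sim\nu^{p_0}_{\mathcal H[G]}$. Expand $\tilde f=\sum_Uc_U\chi_U$ with $c_U\in L^2$, where the functions
$$\chi_U(G)=\prod_{i\in U}\frac{\mathbf 1[i\in G]-q}{\sqrt{q(1-q)}}$$
are orthonormal when $G$ is a $q$-sample.

**Claim B.1.**

1. *If $U$ is not free, then $\partial_UF([n])=0$.*
2. *If $j\notin U$, then $\partial_UF([n])-\partial_UF([n]-j)=\partial_{U+j}F([n])$.*
3. *$K^{|U|}\|\partial_UF([n])\|^2=\rho^{|U|}\|c_U\|^2$, and $\sum_U\|c_U\|^2\le1$.*

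*Proof.* The sum $\sum_{J\subseteq U}(-1)^{|J|}f(S\setminus J)$ vanishes unless $U\subseteq S$. That event has probability zero when $U$ is not free, which proves the first part. The second part follows from the definition.

For the third part, the consequences of Lemma 4.1 give $F(V)=\mathbb E\tilde f(G\cap V)$ for a $q$-sample $G$. Substitute the expansion of $\tilde f$. The alternating sum kills $\chi_{U'}$ unless $U'\supseteq U$, and the expectation then kills it unless $U'=U$. What remains is $\partial_UF([n])=(q/(1-q))^{|U|/2}c_U$. The last bound is Parseval's identity. ∎

**Counters.** The counter $E^t_T$ is nondecreasing in $t$ and nonincreasing in $T$. Call the decision about $T$ in round $t$ a *fault* if $T$ is added although $E^t_T<\theta_{|T|}/4$, or is not added although $E_T^t>3\theta_{|T|}/4$. The next claim holds however the decisions are made.

**Claim B.2.** *Suppose there is no fault before round $t$. Then $E_T^t\le\theta_{|T|}$ whenever $1\le|T|\le r+1$, and $\sum_{T\ni j}E_T^t\le2^r$ for every $j$. If round $t$ also has no fault, then $\mathcal H_t$ has degree at most $K$.*

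*Proof.* We use induction on $t$, with $E_T^0=0$. By Claim B.1(3), a counter grows by at most $1/(\gamma^2R)\le\theta_r/4$ in one round.

Let $|T|\le r$. If $T\notin\mathcal H_{t-1}$, then $E_T^{t-1}\le3\theta_{|T|}/4$, and so $E_T^t\le\theta_{|T|}$. If $T\in\mathcal H_{t-1}$, then its counter does not grow, by Claim B.1(1).

For larger sets, Claim B.1(3) and (B.1) give
$$\frac1{\gamma^2R}\sum_{t'\le t}\sum_{|U|>r}(2K)^{|U|}\|\partial_UF_{t'}([n])\|^2\le\frac{(2\rho)^{r+1}}{\gamma^2}\le K^{-2}\le\theta_{r+1}.\tag{B.3}$$
This covers $|T|=r+1$.

In $\sum_{T\ni j}E^t_T$, each $U\ni j$ is counted $2^{|U|-1}$ times. Treating $|U|\le r$ and $|U|>r$ separately and using (B.3), the sum is at most $2^{r-1}E^t_{\{j\}}+1\le2^r$.

Finally, in the absence of faults every edge has counter at least $\theta_r/4$. So the degree is at most $2^{r+2}/\theta_r\le K$. ∎

**Privacy of Algorithm 1.** Fix an index $j$. For $T\not\ni j$, define
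$$\bar E_T^t=\frac1{\gamma^2R}\sum_{t'\le t}\ \sum_{T\subseteq U\subseteq[n]-j}K^{|U|}\|\partial_UF_{t'}([n]-j)\|^2,\qquad\bar Z=\frac1R\sum_tF_t([n]-j).$$
These quantities depend neither on the $j$-th data point nor on the edges containing $j$.

**Claim B.3.** *If there is no fault before round $t$, then for all $T\not\ni j$ with $1\le|T|\le r$,*
$$\Lambda\,|E_T^t-\bar E_T^t|/\theta_{|T|}\le4\Lambda^{-2}\sqrt{E^t_{T+j}}.$$

*Proof.* Drop the superscript and write $\theta=\theta_{|T|}$. The terms of $E_T$ with $j\notin U$ sum to $E_T-E_{T+j}$. Claim B.1(2) and the triangle inequality give
$$\Big|\sqrt{E_T-E_{T+j}}-\sqrt{\bar E_T}\Big|\le\sqrt{E_{T+j}/K}.$$
Therefore $|E_T-\bar E_T|\le2E_{T+j}+2\sqrt{E_TE_{T+j}/K}$. By Claim B.2 we have $E_{T+j}\le\theta^2/\kappa$ and $E_T/K\le\theta/K\le\theta^2/\kappa$. So $|E_T-\bar E_T|\le4\theta\sqrt{E_{T+j}/\kappa}$, and the claim follows from $\kappa=\Lambda^6$. ∎

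**Claim B.4.** *Let $\pi,\pi'$ be laws on $\{0,1\}$ whose log-odds differ by $d$, where $\Lambda|d|\le1/5$. Then*
$$\mathbb E_{b\sim\pi}\big[(\pi(b)/\pi'(b))^\Lambda\,e^{-5\Lambda^2d^2b}\big]\le1.$$

*Proof.* Choose the sign of $d$ so that $\pi(b)/\pi'(b)=e^{db}\big(1+\pi(1)(e^{-d}-1)\big)$. Put $y=\Lambda d-5\Lambda^2d^2$, so that $|y|\le2\Lambda|d|\le1$. The expectation equals
$$\big(1+\pi(1)(e^{-d}-1)\big)^\Lambda\big(1+\pi(1)(e^y-1)\big)\le\exp\big(\pi(1)[\Lambda(e^{-d}-1)+e^y-1]\big).$$
The bracket is at most $\Lambda d^2-5\Lambda^2d^2+y^2\le0$. ∎

Let $\mathbb P$ be the law of the sequence $(\mathcal H_t)$ in Algorithm 1. Let $\mathbb Q$ be its law when the coins for sets $T\not\ni j$ use $\bar E^t_T$ in place of $E_T^t$. Stop both processes at the end of the first round containing a fault, with faults always defined by $E_T^t$.

By Claim B.3, corresponding coins have log-odds differing by some $d$ with $|d|\le4/\Lambda^2$. Under either law, a given decision is thus a fault with probability at most $e^{1-\Lambda/4}$. By (B.2), a fault occurs with probability at most $\delta$.

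Each set is added at most once, and counters are nondecreasing. By Claims B.2 and B.3, on every stopped transcript the sum of $5\Lambda^2d^2$ over the coins that came up $1$ is at most $80\cdot2^r/\Lambda^2\le1$. Applying Claim B.4 to the coins in order now shows that $\mathcal L=\ln(d\mathbb P/d\mathbb Q)$ satisfies $\mathbb E_{\mathbb P}e^{\Lambda\mathcal L}\le e$. Hence $\mathbb P[\mathcal L>1]\le e^{1-\Lambda}\le\delta$. The same argument applies with the laws exchanged, so $\mathbb P$ and $\mathbb Q$ are $(1,\delta)$-indistinguishable.

On a transcript without faults,
$$\|Z-\bar Z\|^2\le\frac1R\sum_t\|\partial_{\{j\}}F_t([n])\|^2\le\gamma^2E^R_{\{j\}}\le\gamma^2.$$
So, given such a transcript, $\mathcal B(Z)$ and $\mathcal B(\bar Z)$ are $(1,\delta)$-indistinguishable.

Under $\mathbb Q$, and until the process is stopped, the edges avoiding $j$ evolve exactly as in Algorithm 1 run on the index set $[n]-j$ with the same parameters. That run outputs $\bar Z$ and never reads the $j$-th data point. We have shown:

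> $(\ast)$ For the output $Z$ of Algorithm 1, $\mathcal B(Z)$ is $(2,O(\delta))$-indistinguishable from a law that does not depend on the $j$-th data point.

**The efficient simulation.** By (4.1), each of $2^r$, $\Lambda$, $\ln(1/\delta)$ and $K$ is at most $n$. We need three subroutines.

*Sampling.* Given a $q$-sample $G$, we draw from $\nu^{p_0}_{\mathcal H[G]}$ one connected component at a time. On a component with at most $b$ vertices, inclusion–exclusion gives all the probabilities in time $4^b\operatorname{poly}(n)$.

Larger components are rare. Join two vertices if they share an edge of $\mathcal H$. The resulting graph has degree at most $rK$. Encoding spanning trees shows that it has at most $n(4rK)^b$ connected sets of size $b$. Since $4rKq\le1/2$, the set $G$ contains one of them with probability at most $n2^{-b}$. Taking $b=\lceil\log_2(n/\zeta)\rceil$, we can sample in time $\operatorname{poly}(n/\zeta)$, failing with probability at most $\zeta$. On failure we use $S=\emptyset$.

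*Estimating a counter.* By Claim B.1(3), the contribution of one round to $\gamma^2R\,E_T^t$ is
$$\sum_{U\supseteq T}\rho^{|U|}\|c_U\|^2=\sum_{J\subseteq T}(-1)^{|J|}\sum_{U\cap J=\emptyset}\rho^{|U|}\|c_U\|^2.$$
The inner sum equals $\mathbb E\langle\tilde f(G_1),\tilde f(G_2)\rangle$ for the following pair of $q$-samples. Independently for each $i\notin J$, the set $G_2$ copies $G_1$ at $i$ with probability $\rho$. All its other coordinates are drawn afresh.

Given $G_1,G_2$, independently draw $S_i\sim\nu^{p_0}_{\mathcal H[G_i]}$ and $g_i=\mathcal A(D_{S_i})$ for $i=1,2$. Then draw $x\sim(g_1+g_2)/2$. The variable
$$\frac{2\sqrt{g_1(x)g_2(x)}}{g_1(x)+g_2(x)}\in[0,1]$$
has the inner sum as its mean, up to a bias of $2\zeta$ from the sampler. By Hoeffding's inequality, we can estimate any counter with $|T|\le r$ to within $\xi$, with failure probability $\beta$, in time $\operatorname{poly}(n,1/\gamma,1/\xi,\ln(1/\beta))$.

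*Finding the large counters.* In each round, we *examine* every singleton, meaning that we estimate its counter. Whenever an examined set of size less than $r$ has estimate at least $\theta_r/8$, we also examine its one-element extensions.

Suppose all estimates are within $\xi\le\theta_r/16$ of the truth. By monotonicity in $T$, every set with $|T|\le r$ and $E_T^t\ge\theta_r/4$ is examined. Since $2\rho\le1$, Claim B.1(3) gives $\sum_TE_T^t\le\gamma^{-2}$. So at most $H=17nK/\gamma^2$ sets are examined in a round.

The algorithm Stable follows Algorithm 1, but it tosses coins only for examined sets and uses the estimated counters. It takes $\xi=1/(RH\Lambda K)$ and $\beta=\delta/(RH)$. It aborts if a round would examine more than $H$ sets, or if the degree exceeds $K$. On aborting it returns a fixed root mixture.

At the end, it draws $M$ independent hypotheses $g=\mathcal A(D_S)$, each with $t$ uniform in $[R]$ and $S\sim\nu^p_{\mathcal H_{t-1}}$. It returns their root mixture $\widehat Z$. Let $Z=\frac1R\sum_tF_t([n])$ be the exact average for its transcript. By Fact 2.4, for polynomial $M$ and $1/\zeta$,
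$$\|\widehat Z-Z\|\le\min(\gamma,\alpha)\quad\text{with probability }1-\delta.\tag{B.4}$$
This proves the efficiency statement.

**Privacy of Stable.** Let Algorithm 1 compute the same estimates and ignore them, so that both algorithms produce transcripts of estimates and decisions. Call a transcript *good* if all its estimates are $\xi$-accurate and it has no fault. Accurate estimates change each log-odds by at most $\Lambda K\xi=1/(RH)$, and leave unexamined only sets with $E_T^t<\theta_{|T|}/4$. By (B.2), each algorithm therefore produces a good transcript with probability $1-O(\delta)$.

We compare the two probabilities of a good transcript. Given the past, the estimates have the same law in both algorithms. The at most $RH$ examined coins contribute a ratio between $e^{-1}$ and $e$. The unexamined coins of Algorithm 1 all come up $0$, which contributes a factor between $1-\delta$ and $1$. Hence the transcripts are $(2,O(\delta))$-indistinguishable.

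By (B.4) and the masking property, replacing $Z$ by $\widehat Z$ costs a further $(1,O(\delta))$. Together with $(\ast)$, this shows that $\mathcal B(\mathrm{Stable}(D))$ is $(5,O(\delta))$-indistinguishable from a law that does not depend on the $j$-th data point. Applying this to two datasets that differ at $j$ gives $(10,O(\delta))$-DP.

**Utility.** Let $S_0$ be a $p$-sample of $[n]$. Call $D^*$ *typical* if $\mathbb E_{S_0}\operatorname{err}(D^*_{S_0})\le40\alpha$. Since $pn=2m$, we have $\mathbb P[|S_0|<m]\le e^{-m/4}\le\alpha$. So for $D^*\sim P^n$, the quantity $\mathbb E_{S_0}\operatorname{err}(D^*_{S_0})$ has mean at most $2\alpha$. By Markov's inequality, $D^*$ is typical with probability at least $0.95$.

Suppose $D$ differs from a typical $D^*$ on a set $B$ of at most $\tau n/50$ indices. Then $p|B|\le\tau m/25$.

**Claim B.5.** *Let $W$ be the union of the edges of $\mathcal H$. If $p|W|\le\tau m/25$, then*
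$$\mathbb E_{S\sim\nu^p_{\mathcal H}}\,d_{\rm TV}(\mathcal A(D_S),P)\le43\alpha\qquad\text{and}\qquad\sum_{U\ne\emptyset}\|c_U\|^2\le86\alpha.$$

*Proof.* Couple $S$ with a $p$-sample $S_0$ so that they agree outside $W$. The multisets $D_S$ and $D^*_{S_0}$ then differ in at most $|S\cap W|+|S_0\cap W|+|S_0\cap B|$ points. By Fact 2.3, each of these three terms reaches $\tau m/3$ with probability at most $e^{-\tau m/3}\le\alpha$. This gives the first bound. For the second, Parseval's identity and Jensen's inequality give
$$\sum_{U\neq\emptyset}\|c_U\|^2\le\mathbb E\big\|\tilde f(G)-\sqrt P\big\|^2\le\mathbb E\big\|\sqrt{\mathcal A(D_S)}-\sqrt P\big\|^2\le2\,\mathbb E\,d_{\rm TV}(\mathcal A(D_S),P).\qquad∎$$

Consider a transcript without faults, and let $W_t$ be the union of the edges of $\mathcal H_t$. We show by induction that $p|W_t|\le\tau m/25$, starting from $W_0=\emptyset$. If this holds before round $t$, then Claim B.5 and the bound $|U|\rho^{|U|}\le\rho$ give $\sum_jE^t_{\{j\}}\le86\alpha\rho/\gamma^2$. Every $j\in W_t$ has $E^t_{\{j\}}\ge\theta_r/4\ge1/(4K)$. Hence, by (B.1) and the second term in (4.1),
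$$p|W_t|\le\frac{344Kp\rho\alpha}{\gamma^2}\le\frac{4128K^3p^2\alpha}{\gamma^2}\le\frac{8\tau m}{K^3}\le\frac{\tau m}{25}.$$

So Claim B.5 applies in every round. Thus $Z=\mathbb E\sqrt g$ for a random density $g$ with $\mathbb E\,d_{\rm TV}(g,P)\le43\alpha$. Pointwise, we have
$$(P-Z^2)_+\le2\sqrt P\,(\sqrt P-Z)_+\le2\,\mathbb E\big[\sqrt P\,(\sqrt P-\sqrt g)_+\big]\le2\,\mathbb E(P-g)_+.$$
Since $\int Z^2\le1$, it follows that $\|Z^2-P\|_1\le2\int(P-Z^2)_+\le172\alpha$. Finally, (B.4) gives $\|\widehat Z^2-Z^2\|_1\le2\|\widehat Z-Z\|\le2\alpha$. Therefore $\|\widehat Z^2-P\|_1\le174\alpha$ with probability $1-O(\delta)$. ∎
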